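# Maximum Entropy Approximation of High-Dimensional Sums under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum entropy (maxent) approximation to the density of a standardized sum of $n$ iid random vectors in $\mathbb R^d$, where $d$ may be much larger than $n$. The summands are assumed to have finite entropy and to satisfy a Poincaré inequality with constant $R$. We prove that the maxent density based on moments up to order $2K$ has Kullback-Leibler error at most $(6000RK/n)^K$ times the distance of one summand from normality, for all $n$, $d$ and $K$. This extends the dimension-free entropic central limit theorem to every order. An adjusted maxent density, which uses moments up to order $m$ only, has error at most $2d(CR^5m/n)^{m-1}$ whenever this quantity is at most two and the summand is within distance $d$ of normality. For fixed $R\ge12$, no method based on the same moments does better over this class, apart from the constant multiplying $m/n$. For fixed $m$, uniformly consistent approximation over the class is therefore possible exactly when $d=o(n^{m-1})$. In contrast, Edgeworth expansions of every fixed order can fail in total variation once $d/n\to\infty$.

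## 1 Introduction

Higher-order approximations are meant for samples too small for the central limit theorem. Let $Y,Y_1,\dots,Y_n$ be iid random vectors in $\mathbb R^d$ with mean zero and identity covariance, and let $f_n$ be the density of

$$X_n=n^{-1/2}(Y_1+\dots+Y_n).$$

Suppose that the moments of $Y$, including the mixed ones, are known up to order $m$. How small can $n$ be before $f_n$ can no longer be recovered from them, and which approximation works down to that sample size?

The classical candidate is the Edgeworth expansion, which multiplies the standard normal density $\phi$ by a polynomial. Field and Hampel (1982) move the correction into the exponent, gaining positivity but not always integrability. Wu and Wang (2006) choose the exponent by maximizing entropy under the moment constraints. Their experiments, with $d=1$, often favor the maxent density in small samples. Their asymptotic analysis, however, assigns the same order of accuracy to all three methods, and it assumes that the moments admit a maxent density.

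We show that the maxent and Edgeworth approximations separate when the sample is small relative to the dimension. Assume that $Y$ has finite entropy and Poincaré constant at most $R$. Our first result is that the maxent density $f^*_{n,2K}$ satisfies

$$D(f_n\|f^*_{n,2K})\le\Big(\frac{6000RK}{n}\Big)^K D(f_1\|\phi), \tag{1}$$

where $D$ is the Kullback-Leibler distance. The coordinates of $Y$ may be dependent, and no admissibility condition is needed.

We then adjust the moment constraints and obtain a minimax optimal method. Consider laws with Poincaré constant at most a fixed $R\ge12$ and with $D(f_1\|\phi)\le d$. For fixed $m$, the adjusted density is consistent when $d=o(n^{m-1})$, and no method is uniformly consistent otherwise. Four moments thus suffice up to $d=o(n^3)$. The same class contains a law for which every Edgeworth expansion of fixed order fails when $d/n\to\infty$.

The closest earlier results concern $K=1$, where $f^*_{n,2}=\phi$. In that case (1) is known with better constants. It is due to Artstein, Ball, Barthe and Naor (2004) and Johnson and Barron (2004) for $d=1$, and to Maitre (2026) for general $d$. We know of no earlier dimension-free bound for $K\ge2$ that improves on the order $1/n$.

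Section 2 reviews the maxent density and related work. Section 3 presents (1), and Section 4 treats the adjustment and its optimality. Section 5 gives examples and Section 6 concludes.

## 2 Background

Write $h(f)=-\int f\log f$ for the entropy and $D(f\|g)=\int f\log(f/g)$. We also write $h(X)$ when $X$ has density $f$. By Pinsker's inequality, $\|f-g\|_1^2\le2D(f\|g)$, so a bound on $D$ controls the error in the probability of every Borel set.

Let $\mathcal P_k$ denote the polynomials on $\mathbb R^d$ of degree at most $k$. On an unbounded domain, the supremum of the entropy under moment constraints need not be attained (Junk, 2000). We therefore use the likelihood form of the definition. The *maxent density of order $2K$* for $f$ is the probability density $f^*=e^{-P}$, $P\in\mathcal P_{2K}$, that minimizes $\int Pf$. It depends on $f$ only through the moments up to order $2K$. Lemma 1 shows that it exists and that it equals the entropy maximizer whenever there is one. It is an instance of the generalized information projection (Csiszár, 1975; Topsøe, 1979).

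Barron and Sheu (1991) bound $D(f\|f^*)$ for a fixed smooth density on a bounded interval as the degree grows. For sums, most entropy bounds concern the normal approximation. Bobkov, Chistyakov and Götze (2013) expand $D(f_n\|\phi)$ in fixed dimension. Courtade, Fathi and Pananjady (2019) and Deng, Wang and Xu (2026) give multivariate bounds under a Poincaré inequality. Maitre (2026) sharpens these to

$$D(f_n\|\phi)\le\frac{2R}{n-1+2R}\,D(f_1\|\phi).$$

Faster normal approximation is possible when further moments of $Y$ are Gaussian (Fathi, 2021). We make no such assumption.

Non-Gaussian moment matching is studied by Zhilova (2020) for probabilities of balls, and by Cattaneo, Masini and Underwood (2026) for couplings. With $m$ matched moments and bounded coordinate moments, the latter obtain a Euclidean coupling error of order $d\,n^{-1/2+1/(m+1)}$. Their assumptions are weaker than ours, but the bound is not small when $d\ge n$. For the special case of Wishart matrices, Chételat and Wells (2019) find a hierarchy of approximations beyond the Gaussian regime.

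## 3 Approximation properties

The following condition is in force throughout.

**Assumption A.** $Y$ has mean zero, identity covariance, and a density $f_1$ with $D_Y:=D(f_1\|\phi)<\infty$. For every locally Lipschitz $g$ with $Eg(Y)^2<\infty$,

$$\operatorname{Var}g(Y)\le R\,E|\nabla g(Y)|^2 .$$

Necessarily $R\ge1$, and $Ee^{t\cdot Y}$ is finite near $t=0$. We use standard facts about Poincaré inequalities from Bakry, Gentil and Ledoux (2014, Chapter 4).

Two lemmas lead to the main theorem. The first is a known duality, which we prove for completeness. Proofs are collected in Appendix A.

**Lemma 1.** *Let $f$ be a density with finite entropy and finite moments of order $2K$. Its maxent density $f^*$ of order $2K$ exists and is unique, and*

$$D(f\|f^*)=\sup_g h(g)-h(f),$$

*where $g$ ranges over densities with the same moments as $f$ up to order $2K$. Any $g$ attaining the supremum equals $f^*$.*

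Call a random vector $X$ *smoothed* if it is the sum of a square-integrable vector and an independent nondegenerate normal vector. Its density $f$ is then smooth and positive. Its score $\rho_X=-(\nabla\log f)(X)$ has a finite Fisher matrix $J(X)=E\rho_X\rho_X^{\mathsf T}$. The main estimate of the paper says that the score of a sum is close to a polynomial.

**Lemma 2.** *Let $Y$ be smoothed and satisfy Assumption A, and let $\Lambda$ be the largest eigenvalue of $J(Y)$. For all $n,K\ge1$ and every unit vector $u$,*

$$\min_{p\in\mathcal P_K}E\{u\cdot\rho_{X_n}-p(X_n)\}^2\le\Big(\frac{6000RK}{n}\Big)^K(\Lambda-1).$$

The proof carries the projection method of Johnson and Barron (2004) through all levels of the Hoeffding decomposition. It uses Appell polynomials, whose connection with Poincaré inequalities is also central to Balasubramanian and Kasiviswanathan (2026).

**Theorem 1.** *Under Assumption A, let $f^*_{n,2K}$ be the maxent density of order $2K$ for $f_n$. For all $n,d,K\ge1$,*

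$$D(f_n\|f^*_{n,2K})\le\Big(\frac{6000RK}{n}\Big)^K D_Y .$$

Equivalently, no random vector that shares the moments of $X_n$ up to order $2K$ can exceed its entropy by more than this amount.

We prove the theorem in this second form, so we never have to show that a particular polynomial exponent is integrable. Moments up to order $2K$ give a lower bound for Fisher information, as in Jarrett (1984). Lemma 2 says that $X_n$ nearly attains this bound. We pass to entropy by adding Gaussian noise in a direction where the Fisher information of the summand is largest. This choice of direction turns the factor $\Lambda-1$ into $D_Y$ with no loss in the dimension.

## 4 Cumulant adjustment

The maxent density does not use its moments optimally, as Proposition 1 below shows. The remedy is to give it additional constraints that require no additional information.

Let $\kappa_j$ be the $j$th cumulant tensor of $Y$, so that the $j$th cumulant of $X_n$ is $n^{1-j/2}\kappa_j$. Fix $m\ge2$, even or odd, and put $N=2m-2$.

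1. Keep the cumulants of $X_n$ up to order $m$, and set those of orders $m+1,\dots,N$ to zero.
2. Convert these cumulants into moments. This defines a linear functional $\tilde E$ on $\mathcal P_N$.
3. Let $\tilde f_{n,m}=e^{-P}$ minimize $\tilde EP$ among probability densities with $P\in\mathcal P_N$.

The result depends only on $n$ and the moments of $Y$ up to order $m$. The next lemma will imply that the artificial moments are those of a density close to $f_n$.

**Lemma 3.** *Under Assumption A, suppose that $4RN\le n$. For $p\in\mathcal P_N$, write $\|p\|_q=\{E|p(X_n)|^q\}^{1/q}$. Then*

$$|E\nabla^jp(X_n)|\le(4N)^{j/2}\|p\|_2\quad(0\le j\le N),\qquad \|p\|_2\le(900R)^N\|p\|_1,$$

*where $|\cdot|$ is the Euclidean norm of the entries of a tensor.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Under Assumption A, let $m\ge2$ and $\delta=(CR^5m/n)^{m-1}$. If $d\delta\le1$, then $\tilde f_{n,m}$ exists, is unique, and satisfies*

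$$D(f_n\|\tilde f_{n,m})\le(d+D_Y)\,\delta .$$

For a fixed law satisfying Assumption A, the total variation error is thus $O(n^{-(m-1)/2})$. This is the order of the first omitted Edgeworth term, and it holds whatever the skewness and kurtosis may be.

The next theorem shows that the dependence on $n$, $d$ and $m$ is optimal.

**Theorem 3.** *There is an absolute constant $c\in(0,1]$ with the following property. Let $d\ge1$, $n>m\ge2$ and $\eta=d(cm/n)^{m-1}$. There are two laws, both satisfying Assumption A with $R=12$ and $D_Y\le d$, that have the same moments up to order $m$ and whose standardized sums have densities $f_n,f_n'$ with*

$$\|f_n-f_n'\|_1\ge2(1-e^{-\eta/2}).$$

*Moreover, every density $q$ satisfies $\max\{D(f_n\|q),D(f_n'\|q)\}\ge\min(1,\eta)/8$.*

Fix $R\ge12$. Consider all rules that assign a density to the moments of $Y$ up to order $m$. Let $\mathcal E(n,d,m)$ be the infimum, over these rules, of the worst Kullback-Leibler error among laws satisfying Assumption A with $D_Y\le d$.

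**Corollary 1.** *Let $R\ge12$ be fixed and $m\ge2$.*

*(i) If $d(CR^5m/n)^{m-1}\le1$, then*

$$\tfrac18\,d\,(cm/n)^{m-1}\le\mathcal E(n,d,m)\le2d\,(CR^5m/n)^{m-1}.$$

*(ii) For fixed $m$ and $n\to\infty$, $\mathcal E\to0$ if and only if $d=o(n^{m-1})$.*

*(iii) Let $n\to\infty$ with $\log n=o(\log d)$ and $\log d=o(n)$. For fixed $\lambda>0$, take*

$$m=\Big\lceil\frac{\lambda\log d}{\log(n/\log d)}\Big\rceil .$$

*Then $\mathcal E\to0$ if $\lambda>1$, and $\liminf\mathcal E\ge1/8$ if $\lambda<1$.*

*All the upper bounds are achieved by $\tilde f_{n,m}$.*

## 5 Examples

Our first example is the class of log-concave laws, which includes uniform distributions on convex bodies. A standardized log-concave density is bounded by $C_0^d$ for an absolute constant $C_0$ (Klartag and Lehec, 2025), so $D_Y=O(d)$. Recent preprints prove that its Poincaré constant is bounded by an absolute constant (Bizeul, Klartag and Lehec, 2026; Song and Zhang, 2026; Balasubramanian and Kasiviswanathan, 2026). With these results, which we use nowhere else, Theorem 1 gives

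$$D(f_n\|f^*_{n,2K})\le d\,(C_1K/n)^K$$

for every standardized log-concave $Y$, where $C_1$ is absolute.

The second example shows that polynomial corrections to the normal density cannot achieve this.

**Theorem 4.** *Let $Y$ have independent, centered, standard exponential coordinates. There is an absolute $c_1>0$ such that, for all $n$ and $d$ and every $p\in\mathcal P_r$,*

$$\|f_n-p\,\phi\|_1\ge1-3^{r+1}e^{-c_1d/n}.$$

For this law, take $d=\lfloor n^{3/2}\rfloor$. Every Edgeworth expansion of fixed order has $L^1$ error at least $1-o(1)$. The four-moment maxent density has $L^1$ error $O(n^{-1/4})$, and the adjusted density built from the same four moments has $L^1$ error $O(n^{-3/4})$. Theorem 4 makes no claim about the exponential expansion of Field and Hampel.

The last example shows that the adjustment is needed for optimality.

**Proposition 1.** *For each $K\ge2$ there is $c_K>0$ such that, in every dimension $d$, some law satisfying Assumption A with $R=3$ and $D_Y\le d$ has*

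$$D(f_n\|f^*_{n,2K})\ge c_K\,d\,n^{-(2K-2)}\quad\text{for all }n.$$

In particular, the rate $n^{-2}$ that Theorem 1 gives for four moments is sharp.

## 6 Conclusion

Under a Poincaré inequality, a standardized sum nearly maximizes entropy given its moments up to any even order, with a bound that does not involve the dimension explicitly. After the cumulant adjustment, the maxent method attains the minimax rate of Corollary 1, including in regimes where Edgeworth expansions fail.

These results concern approximation from known population moments. We have not addressed their estimation or the cost of computing the densities, and our constants are too large for numerical use. For the unadjusted density with $K\ge3$, we have only located the best dimension-free exponent between $K$ and $2K-2$.

## Appendix A

**Proof of Lemma 1.** Let $\mathcal G$ be the convex set of densities with finite entropy and finite moments of order $2K$. Let $\mu(g)$ be the vector of moments of orders $1,\dots,2K$. The function $h^*(\mu)=\sup\{h(g):\mu(g)=\mu\}$ is concave and finite on $\mu(\mathcal G)$.

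No nonzero polynomial vanishes on a set of positive measure. Hence the map $\chi\mapsto(\int x^\alpha\chi f)_{|\alpha|\le2K}$ is onto when $\chi$ ranges over bounded functions. The densities $f(1+\chi)$ with small $\chi$ then show that $\mu(f)$ is an interior point of $\mu(\mathcal G)$.

Put $h_0=h^*(\mu(f))$. A supergradient at $\mu(f)$ gives $P\in\mathcal P_{2K}$ with

$$h(g)-\int Pg\le h_0-\int Pf\qquad(g\in\mathcal G).$$

Take $g$ proportional to $e^{-P}$ on a ball, and let the radius increase. This gives $\log\int e^{-P}\le h_0-\int Pf$. After adding a constant to $P$, we have $\int e^{-P}=1$ and $\int Pf\le h_0$.

Conversely, let $e^{-Q}$ be a density with $Q\in\mathcal P_{2K}$, and let $\mu(g)=\mu(f)$. Then

$$0\le D(g\|e^{-Q})=\int Qf-h(g).$$

So $\int Qf\ge h_0$, the polynomial $P$ is a minimizer, and $D(g\|e^{-Q})=h_0-h(g)$ for every minimizer $Q$. By Pinsker's inequality, an entropy-maximizing sequence converges in $L^1$ to every such $e^{-Q}$. This gives uniqueness and the remaining claims. ■

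**Notation and basic estimates.** Put $s=\sqrt R$, $S_b=Y_{b+1}+\dots+Y_n$ and $S=S_0$. For a random tensor $G$, let $\|G\|=(E|G|^2)^{1/2}$. Symmetrization over any set of indices, written Sym, does not increase this norm.

Let $E_i$ integrate out $Y_i$, and put

$$\pi_b=\prod_{i\le b}(1-E_i)\prod_{i>b}E_i .$$

The Hoeffding decomposition gives $\|F(S)\|^2=\sum_j\binom nj\|\pi_jF(S)\|^2$. Therefore

$$\|\pi_jF(S)\|\le(j/n)^{j/2}\|F(S)\|. \tag{2}$$

The Appell tensors of a random vector $X$ are

$$A_k(X)=\nabla_t^k\big(e^{t\cdot X}/Ee^{t\cdot X}\big)\big|_{t=0}.$$

They are symmetric, polynomial of degree $k$ in $X$, and centered for $k\ge1$. Also $A_0=1$ and $A_1(Y)=Y$. Leibniz's rule gives

$$A_a(S_b)=\sum_{r=0}^a\binom ar\operatorname{Sym}\{A_r(Y_{b+1})\otimes A_{a-r}(S_{b+1})\}
=a!\sum_{|\alpha|=a}\operatorname{Sym}\bigotimes_{i>b}\frac{A_{\alpha_i}(Y_i)}{\alpha_i!}. \tag{3}$$

For a symmetric tensor $T$ with slices $T_l$, we have $\partial_l\langle T,A_k\rangle=k\langle T_l,A_{k-1}\rangle$. Since $\|T\cdot Y\|=|T|$ when $k=1$, the Poincaré inequality and induction give $\|\langle T,A_k(Y)\rangle\|\le k!\,s^{k-1}|T|$. By duality, applied to each entry of $G$,

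$$\|E_i\{A_k(Y_i)\otimes G\}\|\le k!\,s^{k-1}\|(1-E_i)G\|\qquad(k\ge1). \tag{4}$$

Let $F$ be the sum of a polynomial and a smooth compactly supported function. Define the following functions of $Y_1,\dots,Y_b$:

$$\begin{aligned}
U_{a,b}&=n^{-a}\pi_b\{F(S)A_a(S_b)\},\\
V_{a,b}&=n^{-a}\pi_b\{\nabla F(S)\otimes A_a(S_b)\},\\
V'_{a,b}&=n^{-a}\pi_b\{\nabla F(S)\otimes A_a(S_{b+1})\}.
\end{aligned}$$

Differentiating in the variable $Y_{b+1}$ and writing $1=(1-E_{b+1})+E_{b+1}$ gives

$$\nabla_{b+1}U_{a,b+1}=V_{a,b+1}+V'_{a,b}. \tag{5}$$

As a function of $Y_{b+1}$, the difference $U_{a,b+1}-Y_{b+1}\cdot V'_{a,b}$ is therefore centered and has gradient $V_{a,b+1}$. The Poincaré inequality yields

$$\|U_{a,b+1}-Y_{b+1}\cdot V'_{a,b}\|\le s\|V_{a,b+1}\|. \tag{6}$$

Since $Y_{b+1}$ has identity covariance, it follows that

$$\|V'_{a,b}\|\le\|U_{a,b+1}\|+s\|V_{a,b+1}\|. \tag{7}$$

Finally, let $X$ be smoothed and let $g$ be $C^1$ with $g(X)\in L^2$ and $\nabla g(X)\in L^1$. Integration by parts with a cutoff gives $E\{\rho_Xg(X)\}=E\nabla g(X)$. In particular, for smoothed $Y$,

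$$E(\rho_Y-Y)(\rho_Y-Y)^{\mathsf T}=J(Y)-I. \tag{8}$$

**Proof of Lemma 2.** Put $\tau=RK/n$. The vector $\rho_{X_n}-X_n$ is the conditional expectation of $n^{-1/2}\sum_i(\rho_{Y_i}-Y_i)$ given $X_n$. By (8), the choice $p(x)=u\cdot x$ has error at most $\Lambda-1$. We may therefore assume $\tau\le1/288$.

Take $F$ as above, with $\|F(S)\|=1$ and $E\{F(S)p(S)\}=0$ for all $p\in\mathcal P_K$. Such functions are dense in the unit sphere of the orthogonal complement of $\mathcal P_K$, as one sees by projecting smooth compactly supported functions. Since $E\{\rho_{X_n}F(S)\}=\sqrt n\,E\nabla F(S)$, it suffices to show that

$$n|E\nabla F(S)|^2\le(6000\tau)^K(\Lambda-1). \tag{9}$$

Orthogonality gives $U_{a,0}=0$ for $a\le K$. We derive recursions that lead from these zeros to the level $a+b=K+1$, where (2) gives a small bound.

*Step 1: a recursion for $V$.* Let $a+b\le K$. Insert the first formula of (3) into $V_{a,b}$. The term $r=0$ is $V'_{a,b}$. Up to ordering and symmetrization of indices, the term $r\ge1$ is

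$$\binom ar n^{-r}E_{b+1}\{A_r(Y_{b+1})\otimes V_{a-r,b+1}\}.$$

By (4),

$$\|V_{a,b}\|\le\|V'_{a,b}\|+\sum_{r=1}^a(K/n)^rs^{r-1}\|V_{a-r,b+1}\|. \tag{10}$$

Apply $E_{b+1}$ to (5) and integrate by parts. This gives $V'_{a,b}=E_{b+1}\{\rho_{Y_{b+1}}\otimes U_{a,b+1}\}$, and so

$$\|V'_{a,b}\|\le\sqrt\Lambda\,\|U_{a,b+1}\|. \tag{11}$$

*Step 2: a recursion for $U$.* Let $b\ge1$ and $a+b\le K$, and put $L=E_b\{Y_b\otimes U_{a,b}\}$. The orthogonal projection of $U_{a,b}$ on functions linear in $Y_b$ is $Y_b\cdot L$. By (6), the residual has norm at most $s\|V_{a,b}\|$. Thus $\|U_{a,b}\|\le\|L\|+s\|V_{a,b}\|$.

Write $\ell_t(y)=e^{t\cdot y}/Ee^{t\cdot Y}$. Exchangeability of $Y_b,\dots,Y_n$ gives, for $t$ near zero,

$$\nabla_t\,\pi_{b-1}\Big\{F(S)\prod_{i\ge b}\ell_t(Y_i)\Big\}
=(n-b+1)\,\pi_{b-1}\Big\{F(S)\,\nabla_t\ell_t(Y_b)\prod_{i>b}\ell_t(Y_i)\Big\}.$$

Differentiate $a$ more times at $t=0$ to obtain

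$$\frac{n}{n-b+1}U_{a+1,b-1}=L+\sum_{r=1}^a\binom arn^{-r}\operatorname{Sym}E_b\{A_{r+1}(Y_b)\otimes U_{a-r,b}\},$$

where Sym acts on the last $a$ indices. Since $n/(n-b+1)\le2$, (4) gives

$$\|U_{a,b}\|\le s\|V_{a,b}\|+2\|U_{a+1,b-1}\|+\sum_{r=1}^a(r+1)(Ks/n)^r\|U_{a-r,b}\|. \tag{12}$$

*Step 3: the top level.* Let $a+b=k:=K+1$ and $a\ge1$. In the second formula of (3), there are $\binom{n-b}l\binom{a-1}{l-1}$ multi-indices with exactly $l$ nonzero entries. Apply (4) in each of those $l$ variables, and then apply (2). Using $a!/l!\le k^{a-l}$, we get

$$\begin{aligned}
\|U_{a,b}\|&\le\frac{a!}{n^a}\sum_{l=1}^a\frac{n^l}{l!}\binom{a-1}{l-1}s^{a-l}\Big(\frac kn\Big)^{(b+l)/2}\\
&\le\Big(\frac kn\Big)^{k/2}\Big(1+s\sqrt{k/n}\Big)^{a-1}.
\end{aligned}$$

Since $s^2k/n\le2\tau\le1/144$,

$$\|U_{a,b}\|\le\beta:=(13/12)^K(k/n)^{k/2}\qquad(a+b=K+1). \tag{13}$$

For $a=0$, this follows directly from (2).

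*Step 4: closing the recursions.* Put $w_{a,b}=(24s)^a(6s)^b$. Let $M$ be the largest of the numbers

$$\tfrac14w_{a,b}\|U_{a,b}\|\quad\text{and}\quad s\,w_{a,b}\|V_{a,b}\|,\qquad a+b\le K.$$

We may assume $M>0$. Note that $24\tau\le1/12$.

The $U$ terms with $b=0$ vanish. For $b\ge1$, (12) gives

$$\tfrac14w_{a,b}\|U_{a,b}\|\le M\Big\{\frac14+\frac12+\sum_{r\ge1}(r+1)12^{-r}\Big\}=M\Big(\frac34+\frac{23}{121}\Big)<M.$$

After multiplication by $s\,w_{a,b}$, the sum in (10) is at most $\frac M6\sum_{r\ge1}(24\tau)^r\le M/66$. For $a+b<K$, (7) and (10) therefore give

$$s\,w_{a,b}\|V_{a,b}\|\le M\Big(\frac46+\frac16+\frac1{66}\Big)<M.$$

The maximum must be attained by a $V$ term with $a+b=K$. For this term, (10), (11) and (13) give $M\le s(24s)^K\sqrt\Lambda\,\beta+M/66$. Hence

$$M/s\le\tfrac{66}{65}(24s)^K\sqrt\Lambda\,\beta .$$

Now $|E\nabla F(S)|=\|V_{0,0}\|\le M/s$. Also $E\{Y_1F(S)\}=E\{SF(S)\}/n=0$, so

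$$E\nabla F(S)=E\{(\rho_{Y_1}-Y_1)U_{0,1}\}.$$

By (8), the length of this vector is at most $\sqrt{\Lambda-1}\,\|U_{0,1}\|\le\sqrt{\Lambda-1}\,M/s$. Finally, $\Lambda\min(1,\Lambda-1)\le2(\Lambda-1)$ and $(K+1)^{K+1}\le(4K)^K$. Combining these bounds,

$$n|E\nabla F(S)|^2\le2\big(\tfrac{66}{65}\big)^2(2704\,\tau)^K(\Lambda-1),$$

which implies (9). ■

**Proof of Theorem 1.** Put $\delta_0=(6000RK/n)^K$ and fix $\delta>\delta_0$. The entropy of $X_n$ is finite because that of $Y$ is. Let $W$ have finite entropy and the same moments as $X_n$ up to order $2K$. By Lemma 1, it suffices to show that $h(W)-h(X_n)\le\delta D_Y$.

Fix $\theta\in(0,1)$. For a $d\times d$ matrix $B$ with operator norm at most $\theta$, and for $X\in\{W,X_n,Y\}$, put

$$X^B=BX+(I-BB^{\mathsf T})^{1/2}Z,$$

where $Z$ is an independent standard normal vector. These vectors are smoothed and have identity covariance. The vectors $W^B$ and $X_n^B$ have the same moments up to order $2K$, and $X_n^B$ is distributed as a standardized sum of $n$ copies of $Y^B$. Tensorization of variance gives

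$$\operatorname{Var}g(Y^B)\le R\,E|B^{\mathsf T}\nabla g|^2+E|(I-BB^{\mathsf T})^{1/2}\nabla g|^2\le R\,E|\nabla g|^2,$$

so Lemma 2 applies to $Y^B$.

Define

$$\Phi(B)=h(W^B)-h(X_n^B)-\delta\{h(Z)-h(Y^B)\}.$$

The densities $g$ of the vectors $X^B$ are uniformly bounded, depend pointwise continuously on $B$, and have second moment $d$. The bound $|g\log g|\le(\text{const}+|x|)g+e^{-|x|}$ controls the tails uniformly. Hence $\Phi$ is continuous, and it attains its maximum at some $B$.

At this maximizer, let $\Lambda\ge1$ be the largest eigenvalue of $J(Y^B)$, with unit eigenvector $u$. For $p\in\mathcal P_K$ and $X\in\{W^B,X_n^B\}$,

$$E\{u\cdot\rho_X-p(X)\}^2=u^{\mathsf T}J(X)u-2E\{u\cdot\nabla p(X)\}+Ep(X)^2 .$$

The last two terms are the same for both vectors. Choose $p$ by Lemma 2 and subtract the two identities. This gives

$$u^{\mathsf T}\{J(W^B)-J(X_n^B)\}u\ge-\delta_0(\Lambda-1). \tag{14}$$

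For $t\ge0$, put $G_t=I-(1-e^{-t})uu^{\mathsf T}$. The matrix $G_tB$ has norm at most $\theta$. Comparing the covariances of the normal parts shows that $X^{G_tB}$ has the law of

$$G_t\big(X^B+\sqrt{e^{2t}-1}\,\zeta u\big),$$

where $\zeta$ is an independent standard normal variable.

De Bruijn's identity states that the gradient of $h(X+\Sigma^{1/2}Z)$ with respect to a positive definite $\Sigma$ is $\frac12J(X+\Sigma^{1/2}Z)$, for square-integrable $X$ (see Palomar and Verdú, 2006). Since $\det G_t=e^{-t}$, the right derivative of $h(X^{G_tB})$ at zero is $u^{\mathsf T}J(X^B)u-1$. Maximality and (14) now give

$$0\ge\frac{d}{dt}\Phi(G_tB)\Big|_{t=0+}\ge(\delta-\delta_0)(\Lambda-1).$$

Thus $\Lambda=1$. By (8), $Y^B$ is standard normal, and hence so is $X_n^B$. The maximum of $\Phi$ is therefore $h(W^B)-h(Z)\le0$.

In particular, $\Phi(\theta I)\le0$. Adding independent noise does not decrease entropy, so $h(X^{\theta I})\ge h(X)+d\log\theta$. Using this for $W$ and $Y$,

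$$h(W)+d\log\theta-h(X_n^{\theta I})\le\delta\,(D_Y-d\log\theta).$$

Let $\theta\to1$. Weak lower semicontinuity of $D(\cdot\|\phi)$ gives $\limsup h(X_n^{\theta I})\le h(X_n)$, and the claim follows. ■

**Proof of Lemma 3.** Put $c_{j,b}=n^{b/2}\|\pi_b\nabla^jp(X_n)\|$. This vanishes when $j+b>N$, and (2) gives $c_{0,b}\le N^{b/2}\|p\|_2$. Apply (7) with $a=0$ to the entries of $F(x)=(\nabla^jp)(x/\sqrt n)$. We obtain

$$c_{j+1,b}\le c_{j,b+1}+\sqrt{R/n}\;c_{j+1,b+1}.$$

Since $\sqrt{RN/n}\le1/2$, induction upward in $j$ and downward in $b$ gives $c_{j,b}\le2^jN^{(j+b)/2}\|p\|_2$. The case $b=0$ is the first claim.

For the second claim we tensorize a fourth-moment inequality, as is usual for hypercontractive estimates (see Mossel, O'Donnell and Oleszkiewicz, 2010). Let $g$ be a centered polynomial in $Y$. The Poincaré inequality gives

$$Eg^4=\operatorname{Var}(g^2)+(Eg^2)^2\le4R\,E(g^2|\nabla g|^2)+R\,Eg^2\,E|\nabla g|^2 .$$

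Hence $\|g\|_4^2\le5R\sum_l\|\partial_lg\|_4^2$. By induction, $\|\langle T,A_k(Y)\rangle/k!\|_4^2\le(5R)^k|T|^2$.

For a constant $z$, expanding the fourth power gives $\|z+g\|_4^2\le z^2+4\|g\|_4^2$. Combining this with the Cauchy-Schwarz inequality with weights $2^{-k}$, we get

$$\Big\|\sum_{k\ge0}\frac{\langle T_k,A_k(Y)\rangle}{k!}\Big\|_4^2\le\sum_{k\ge0}(40R)^k|T_k|^2$$

for finite sums. Apply this conditionally in $Y_n$, and use the triangle inequality in $L^2$ on the resulting sum of squared coefficients. Repeating for the other variables yields

$$\Big\|\sum_\alpha\Big\langle T_\alpha,\bigotimes_{i=1}^n\frac{A_{\alpha_i}(Y_i)}{\alpha_i!}\Big\rangle\Big\|_4^2\le\sum_\alpha(40R)^{|\alpha|}|T_\alpha|^2 . \tag{15}$$

Put $a_k=E\nabla^kp(X_n)$. Comparing Taylor coefficients in the definition of $A_k$ shows that $p(X_n)=\sum_k\langle a_k,A_k(X_n)\rangle/k!$. By (3), this is the sum on the left of (15) with $T_\alpha=n^{-|\alpha|/2}a_{|\alpha|}$. For $k\le N$, there are at most $(2n)^k/k!$ multi-indices with $|\alpha|=k$. The first claim therefore gives

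$$\|p\|_4^2\le\sum_{k\le N}\frac{(320RN)^k}{k!}\|p\|_2^2\le(320eR)^N\|p\|_2^2 .$$

Hölder's inequality $\|p\|_2^3\le\|p\|_1\|p\|_4^2$ completes the proof. ■

**Proof of Theorem 2.** If $C$ is large, then $d\delta\le1$ implies $16RN\le n$. Differentiating $\nabla\log Ee^{t\cdot Y}=E\{Y\ell_t(Y)\}$ gives $\kappa_j=E\{Y\otimes A_{j-1}(Y)\}$. By (4),

$$|\kappa_j|\le(j-1)!\,R^{(j-2)/2}\sqrt d\qquad(j\ge2).$$

Since $2(m+1)>N$, the moment generating series of $\tilde E$ agrees up to degree $N$ with

$$Ee^{t\cdot X_n}\Big\{1-\sum_{j=m+1}^Nn^{1-j/2}\frac{\langle\kappa_j,t^{\otimes j}\rangle}{j!}\Big\}.$$

Consequently, for $p\in\mathcal P_N$,

$$\tilde Ep-Ep(X_n)=-\sum_{j=m+1}^N\frac{n^{1-j/2}}{j!}\langle\kappa_j,E\nabla^jp(X_n)\rangle .$$

By Lemma 3, the absolute value of this expression is at most

$$\sqrt d\sum_{j=m+1}^N\frac{4N}j\Big(\frac{4RN}n\Big)^{(j-2)/2}\|p\|_2\le\varepsilon\|p\|_1,
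\qquad \varepsilon=16\sqrt d\,(900R)^N\Big(\frac{4RN}n\Big)^{(m-1)/2}.$$

Because $N=2(m-1)$, a sufficiently large absolute $C$ makes $14\varepsilon^2\le d\delta$. In particular, $\varepsilon\le1/2$.

By the Hahn-Banach theorem in $L^1(f_n)$, there is a function $\chi$ with $|\chi|\le\varepsilon$ such that

$$\tilde Ep=\int p\,f_n(1+\chi)\qquad(p\in\mathcal P_N).$$

Thus $g=f_n(1+\chi)$ is a density with finite entropy. By Lemma 1, $\tilde f_{n,m}$ exists and is the unique maxent density of order $N$ for $g$.

It remains to compare the errors. Suppose that $f$, $g=f(1+\chi)$ and $q$ are densities, with $|\chi|\le\varepsilon\le1$ and $\Delta=D(f\|q)<\infty$. The inequality $\log x\le x-1$ and Pinsker's inequality give

$$\int f|\log(f/q)|\le\Delta+\|f-q\|_1\le\Delta+\sqrt{2\Delta}.$$

Since $D(g\|f)\le\varepsilon^2$, it follows that

$$D(g\|q)\le\varepsilon^2+\Delta+\varepsilon\big(\Delta+\sqrt{2\Delta}\big)\le3D(f\|q)+2\varepsilon^2. \tag{16}$$

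In our case $|f_n/g-1|\le2\varepsilon\le1$, so (16) also applies with the roles of $f_n$ and $g$ exchanged. Using the optimality of $\tilde f_{n,m}$ for $g$,

$$\begin{aligned}
D(f_n\|\tilde f_{n,m})&\le3D(g\|\tilde f_{n,m})+8\varepsilon^2\\
&\le3D(g\|f^*_{n,N})+8\varepsilon^2\le9D(f_n\|f^*_{n,N})+14\varepsilon^2 .
\end{aligned}$$

Theorem 1 with $K=m-1$ bounds the first term by $\delta D_Y$ when $C\ge54000$. ■

The remaining proofs use the squared Hellinger distance $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. It is at most $\|f-g\|_1$ and at most $D(f\|g)$. The Cauchy-Schwarz inequality and independence give

$$H^2(f,g)\ge\frac{\{\int p(f-g)\}^2}{2\int p^2(f+g)},\qquad
\int\sqrt{f^{\otimes d}g^{\otimes d}}\le e^{-dH^2(f,g)/2}. \tag{17}$$

**Proof of Theorem 3.** Put $k=m+1\le n$. Take the $d$-fold products of the first two laws in Appendix B. Their moments agree up to order $m$.

For one coordinate, the $k$th moments of the two standardized sums differ in absolute value by $n^{1-k/2}k!\,2^{-k-2}$. Their $2k$th moments are at most $(C_2k)^k$. By (17) with $p(x)=x^k$, their squared Hellinger distance is at least

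$$\frac{n^{2-k}(k!)^2}{4^{k+3}(C_2k)^k}\ge(cm/n)^{m-1}$$

for an absolute $c\in(0,1]$. Here we used $k!\ge(k/e)^k$ and $k\ge3$.

The second part of (17) now gives

$$H^2(f_n,f_n')\ge2(1-e^{-\eta/2})\ge\min(1,\eta)/2 .$$

This proves the first claim. By the triangle inequality for $H$, one of $H^2(f_n,q)$ and $H^2(f_n',q)$ is at least $H^2(f_n,f_n')/4$. This proves the second. ■

**Proof of Corollary 1.** Parts (i) and (ii) follow directly from Theorems 2 and 3. In part (iii), $m\to\infty$ and $m=o(n)$. For any constant $a>0$, we have $\log\{n/(am)\}\sim\log(n/\log d)$. Hence $d(am/n)^{m-1}=d^{1-\lambda+o(1)}$, and the same two theorems apply. ■

**Proof of Theorem 4.** Each coordinate of $X_n$ has third moment $2/\sqrt n$ and a sixth moment bounded in $n$. By (17), $\int\sqrt{f_n\phi}\le\omega^2$, where $\omega=e^{-c_1d/n}$ and $c_1$ is absolute. The set $G=\{f_n>\phi\}$ therefore satisfies

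$$\int_G\phi\le\omega^2,\qquad\int_Gf_n\ge1-\omega^2 .$$

We may assume $\|f_n-p\phi\|_1\le1$, so that $\int|p|\phi\le2$. Gaussian hypercontractivity gives $\|p\|_{L^4(\phi)}\le3^{r/2}\|p\|_{L^2(\phi)}$. Hölder's inequality then gives $\|p\|_{L^2(\phi)}\le2\cdot3^r$. Consequently,

$$\|f_n-p\phi\|_1\ge\int_Gf_n-\int_G|p|\phi\ge1-\omega^2-2\cdot3^r\omega\ge1-3^{r+1}\omega .\qquad■$$

**Proof of Proposition 1.** Take the $d$-fold product of the third law in Appendix B. Let $e^{-Q}$ be a density with $Q\in\mathcal P_{2K}$. The coefficient $q_i$ of $x_i^{2K}$ in $Q$ is nonnegative, since otherwise $e^{-Q}$ would not be integrable in $x_i$. Hence

$$\int Qf_n=\int Q\phi+\kappa\,n^{1-K}\sum_iq_i\ge\int Q\phi\ge h(\phi),$$

with equality for $Q=-\log\phi$. So $f^*_{n,2K}=\phi$.

The distance $D(f_n\|\phi)$ is $d$ times its one-dimensional value. The $4K$th moment of a coordinate of $X_n$ is bounded in $n$. By (17) with $p(x)=x^{2K}$, the one-dimensional value is at least $c_Kn^{2-2K}$. ■

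## Appendix B

We record the properties of the three one-dimensional laws used above. Taking products preserves the Poincaré constant and adds the values of $D_Y$. Multiplying a density by a factor between $1/2$ and $3/2$ multiplies the Poincaré constant by at most three.

- **Exponential law.** Let $Y=\xi-1$, where $\xi$ has density $e^{-y}$ on $y>0$. Then $R=4$, $\kappa_3=2$ and $D_Y=\frac12\log(2\pi e)-1<1$.

- **Perturbed exponential law.** For $k\ge3$, let $Y=\xi-1$, where $\xi$ has density
$$e^{-y}\{1+\tfrac12e^{-y}L_k(2y)\},\qquad y>0,$$
and $L_k$ is the Laguerre polynomial.
  - Since $|e^{-y}L_k(2y)|\le1$ (Szegő, 1975, Section 7.21), we may take $R=12$.
  - The integral $\int_0^\infty y^je^{-2y}L_k(2y)\,dy$ is zero for $j<k$ and equals $(-1)^kk!\,2^{-k-1}$ for $j=k$. The cumulants therefore agree with the exponential ones below order $k$, and differ by $\pm k!\,2^{-k-2}$ at order $k$.
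  - We have $h(\xi)\ge1-\log(3/2)$, so $D_Y<1$.
  - For this law and the preceding one, $Ee^{tY}\le e^{C_3t^2}$ for $|t|\le1/2$, with $C_3$ absolute. For $k\le n$, take $t=\sqrt k/2$ in $EX_n^{2k}\le(2k)!\,t^{-2k}E\cosh(tX_n)$. This gives $EX_n^{2k}\le(C_2k)^k$, with $C_2$ absolute.

- **Perturbed normal law.** Let $Y$ have density $\phi(1+\chi)$, where $|\chi|\le1/2$, $\int y^j\chi\phi=0$ for $0\le j<2K$, and $\kappa=\int y^{2K}\chi\phi>0$. Such a $\chi$ exists by the surjectivity noted in the proof of Lemma 1. We may take $R=3$, and $D_Y\le\log(3/2)$.
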